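# Which Clusters Are Primary? Identifiability of Links in Epistatic Mixtures

Claude

*Autonomous unpublished manuscript*

In an epistatic Gaussian mixture, $m$ primary clusters are pooled, at most $g$ at a time, into further clusters that are interpreted as links. The density determines the list of components, but the list does not say which components are primary. This article asks when that can be deduced, among models with the same $g$, at most $m$ primary clusters, and no miscellaneous cluster. The components are assumed distinct throughout. For $g=2$ and positive mixing proportions, the answer is complete. The model is identifiable except when there are three primary clusters with a common covariance and means summing to zero, in which case the primary clusters and the links can be exchanged. For each $g\ge3$ and positive mixing proportions, exceptions exist, but only for finitely many $m$. When links may be absent and the pooled components stay distinct up to order $g+2$, we find the sharp threshold as $m\to\infty$. It suffices that every primary cluster takes part in a fraction $(1-1/g)^{g-1}+\epsilon$ of its possible $g$-way links, and this constant cannot be lowered. The proofs also give uniqueness and stability results for Moser's problem of recovering a set from its sums, when these sums are distinct.

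KEY WORDS: Epistatic link; Finite epistatic mixture; Identifiability; Multiset recovery; Overlapping clusters; Sidon set.

## 1. INTRODUCTION

This article studies whether the links reported by epistatic clustering are determined by the distribution of the data. The method was introduced by Zhang (2013), who extended the overlapping process model of Battle, Segal, and Koller (2005). It represents each biological process by a primary cluster. Genes involved in several processes form an epistatic cluster, whose parameters are pooled from the primary clusters concerned. Related multiple-allocation mixtures have since been developed by Ranciati, Viroli, and Wit (2017) and Ranciati et al. (2024).

The interpretation of such a fit depends on knowing which components are primary. Classical mixture theory recovers only the unlabeled components (Yakowitz and Spragins 1968). The asymptotic theory of Zhang (2013, Section 4.1) assumes identifiability of the labeled model, and distinctness of the component means is offered there as a sufficient condition. That condition is not quite sufficient. With unit variances, the primary means $1,2,-3$ have pairwise links at $3,-2,-1$, while the primary means $-1,-2,3$ have links at $-3,2,1$. The two models have the same six distinct components, yet every primary cluster of one is a link of the other.

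This example raises three questions. Are there other exceptions for pairwise links? What happens for links of higher order? And how many links may be absent before identifiability is lost?

The closest earlier work concerns Moser's problem of recovering $N$ numbers from their sums taken $s$ at a time; see Fomin (2019) for a survey and Sun (2026) for a recent application. Selfridge and Straus (1958) proved that pair sums always determine the numbers if and only if $N$ is not a power of two. For pairwise links with equal covariances and positive mixing proportions, this leaves the orders $m=3,7,15,\ldots$ undecided. Gordon, Fraenkel, and Straus (1962) showed that each $s\ge3$ has finitely many exceptional $N$. Ciprietti and Glaudo (2025) and Glaudo and Kravitz (2023) treated the list of all subset sums. These results use a complete list of sums. In an epistatic mixture, sums of different lengths appear together, precision matrices are averaged rather than added, and links with zero mixing proportion are invisible.

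Assuming distinct components, we obtain the following answers. For pairwise links with positive mixing proportions, the configuration above is the only type of exception, in any dimension and for any covariances (Theorem 1). For each higher interaction order, again with positive mixing proportions, exceptions occur at only finitely many model orders (Theorem 2). When links may be absent, the number of primary clusters is large, and distinctness holds for two further orders of pooling, we determine the exact fraction of links that guarantees identifiability (Theorem 3). Two of the ingredients concern Moser's problem itself. If the pair sums are distinct, the exceptional sizes $8,16,32,\ldots$ of Selfridge and Straus all disappear (Proposition 3.1). For $s\ge3$, two large sets with distinct $s$-sums that share almost all of those sums share almost all of their elements (Proposition 3.3).

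Section 2 specifies the model, and Section 3 states the results. The extremal examples are constructed in Section 4, and open issues are discussed in Section 5. The remaining proofs are in the appendices.

## 2. MODEL SPECIFICATION

Consider $m$ Gaussian primary clusters in $\mathbf R^p$, with means $\mu_k$ and covariances $\Sigma_k$. Put $P_k=\Sigma_k^{-1}$ and $\eta_k=P_k\mu_k$. For a nonempty $I\subseteq\{1,\ldots,m\}$, the pooling rule of Zhang (2013) can be written as

$$\theta_I=(P_I,\eta_I),\qquad P_I=\frac1{|I|}\sum_{k\in I}P_k,\qquad \eta_I=\sum_{k\in I}\eta_k, \tag{2.1}$$

with $\Sigma_I=P_I^{-1}$ and $\mu_I=\Sigma_I\eta_I$. Under a common covariance, $\mu_I=\sum_{k\in I}\mu_k$. For a fixed interaction order $g\ge2$, the epistatic mixture of order $m$ is

$$f_\psi(\mathbf x)=\sum_{1\le|I|\le g}w_I\,\phi(\mathbf x\mid\mu_I,\Sigma_I),\qquad w_I\ge0,\quad\sum_I w_I=1, \tag{2.2}$$

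where $\psi$ collects the primary parameters and the mixing proportions. The optional miscellaneous cluster is omitted; see Remark 3.1. We use the following condition, usually with $h=g$.

(S$_h$) The parameters $\theta_I$, $1\le|I|\le h$, are all different.

Condition (S$_g$) holds whenever the component means are distinct. We call $I$ *active* if $w_I>0$, and call $\psi$ *saturated* if every $I$ in (2.2) is active. For $m\ge g$, the *link density* is

$$\rho(\psi)=\min_{1\le k\le m}\ \#\{I: k\in I,\ |I|=g,\ w_I>0\}\Big/\binom{m-1}{g-1}.$$

A *rival* of $\psi$ is a parameter $\psi^*$ of order $m^*\le m$, with the same $g$, such that $f_{\psi^*}=f_\psi$. We call $\psi$ *identifiable* if each rival is obtained from it by relabeling the primary clusters. Some bound on $m^*$ is necessary, because an active link can always be listed as one more primary cluster. Rivals may have arbitrary covariances, so our positive results cover all six covariance parameterizations of Zhang (2013).

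Distinct multivariate Gaussian densities are linearly independent (Yakowitz and Spragins 1968). This has three consequences, the second of which follows by counting components.

(F1) If $I$ is active, then $\theta_I$ is a component $\theta^*_J$ of every rival.

(F2) If $\psi$ is saturated and satisfies (S$_g$), then every rival has order $m$, is saturated, satisfies (S$_g$), and has the same set of components.

(F3) If $\psi$ satisfies (S$_g$) and each of its primary clusters is also primary in a rival, then that rival is a relabeling of $\psi$.

For a finite set $A$ of vectors, let $\sigma(A)$ be the sum of its elements and let $A^{(j)}$ be the set of sums of its $j$-element subsets. We say that $A$ has *distinct sums up to order $h$* if, for each $j\le h$, different $j$-element subsets have different sums.

## 3. THEORETICAL PROPERTIES

### 3.1 Pairwise Links

We begin with $g=2$, the default choice in Zhang (2013). The additive ingredient is the following.

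*Proposition 3.1.* Let $A\ne B$ be sets of $N\ge3$ vectors, each with distinct pair sums. If $A^{(2)}=B^{(2)}$, then $N=4$ and $B=\frac12\sigma(A)-A$.

*Theorem 1.* Let $g=2$, and let $\psi$ be saturated and satisfy (S$_2$). Then $\psi$ fails to be identifiable if and only if

$$m=3,\qquad\Sigma_1=\Sigma_2=\Sigma_3,\qquad\mu_1+\mu_2+\mu_3=0. \tag{3.1}$$

Under (3.1) there is, up to relabeling, exactly one other rival. It has the same covariance, the means $\mu_k^*=-\mu_k$, and the proportions $w^*_{\{k\}}=w_{\{i,j\}}$ and $w^*_{\{i,j\}}=w_{\{k\}}$, where $\{i,j,k\}=\{1,2,3\}$.

### 3.2 Links of Higher Order

Exceptions analogous to (3.1) occur for every $g\ge3$, at the orders $m=g$ and $m=g+1$ (Section 4.1). Pairwise different covariances rule out all exceptions.

*Proposition 3.2.* For any $g\ge2$ and any $m$, a saturated $\psi$ that satisfies (S$_g$) and has pairwise different $\Sigma_1,\ldots,\Sigma_m$ is identifiable.

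To handle arbitrary covariances, we use a stability property of sums.

*Proposition 3.3.* Fix $g\ge3$. Consider a sequence of pairs of finite sets of vectors with $|B|\le|A|=m\to\infty$, both having distinct sums up to order $g$. If $|A^{(g)}\cap B^{(g)}|=(1-o(1))\binom mg$, then $|A\setminus B|=o(m)$.

*Theorem 2.* For each $g\ge3$ there are $m_g$ and $\epsilon_g>0$, depending only on $g$, with the following property. Let $\psi$ satisfy (S$_g$), with $m\ge m_g$ and $\rho(\psi)\ge1-\epsilon_g$. Then every rival satisfying (S$_g$) is a relabeling of $\psi$. In particular, every saturated $\psi$ of order $m\ge m_g$ that satisfies (S$_g$) is identifiable.

### 3.3 The Threshold for Absent Links

Fitted models need not use all their links. For example, the yeast analysis of Zhang (2013) reports three epistatic clusters out of a possible six. The next theorem permits any pattern of absent links subject to a bound on $\rho(\psi)$, and it places no distinctness condition on the rival. Put

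$$\rho_g=(1-1/g)^{g-1},$$

so that $\rho_2=1/2$, $\rho_3=4/9$, and $\rho_g$ decreases to $1/e$.

*Theorem 3.* Let $g\ge2$.

(a) For each $\epsilon>0$ there is $m(g,\epsilon)$ such that every $\psi$ of order $m\ge m(g,\epsilon)$ that satisfies (S$_{g+2}$) and $\rho(\psi)\ge\rho_g+\epsilon$ is identifiable.

(b) There is a sequence of nonidentifiable parameters with $m\to\infty$ and $\rho(\psi)\to\rho_g$ that satisfy (S$_h$) for every $h$. If $g\ge5$, all primary mixing proportions can be taken positive, both in $\psi$ and in its rival.

*Remark 3.1.* If both models also contain a free miscellaneous cluster, then (F1) can fail for at most one $I$. This does not affect the counts in Appendices B and C. The first assertion of Theorem 2, and Theorem 3(a), therefore still give equality of the primary clusters. The counterexamples persist when the same miscellaneous cluster is added to both models. We do not claim the classification in Theorem 1 for that larger model.

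### 3.4 Consequences for Estimation

Let $\Psi_m$ be the compact set of parameters of order $m$ with $\|\mu_k\|\le b$ and with the eigenvalues of each $\Sigma_k$ in $[\delta_1,\delta_2]$, where $\delta_1>0$.

*Corollary 3.1.* Suppose that $n$ independent observations are drawn from $f_\psi$, where $\psi\in\Psi_m$ is identifiable by one of the results above. Then, almost surely as $n\to\infty$, the maximum likelihood estimator over $\Psi_m$ converges to $\psi$ up to relabeling, and the Bayesian information criterion (BIC) eventually prefers $m$ to each smaller order. Under (3.1), no estimator of the primary clusters is consistent at both parameters of Theorem 1.

## 4. EXAMPLES

In this section $p=1$ and all variances equal one. To obtain examples in any dimension, multiply the means by a fixed nonzero vector and use the identity covariance.

### 4.1 Reflected Models

Let $m\in\{g,g+1\}$ with $m\ge3$, and take the primary means

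$$1,\ 2,\ 4,\ \ldots,\ 2^{m-2},\ 1-2^{m-1}.$$

Their nonempty subset sums are distinct and their total is zero. Put $\mu_k^*=-\mu_k$. Then $\mu_I^*=\mu_{I^c}$ for each proper nonempty $I$, and the full set has mean zero in both models. The two models thus have the same components. Since $-1$ is primary only in the second model, no saturated parameter with these means is identifiable.

### 4.2 Shifted Models and the Proof of Theorem 3(b)

Put $q=g-1$, and let $m$ be a large multiple of $g$. Split the indices into $V_1$ and $V_2$ with $|V_2|=m/g$, and define

$$\mu_k^*=\mu_k+1\quad(k\in V_1),\qquad\mu_k^*=\mu_k-q\quad(k\in V_2).$$

Call a $g$-set *balanced* if it has exactly one member in $V_2$. Every balanced $I$ satisfies $\mu_I^*=\mu_I$. Among the $g$-sets containing $k$, the balanced fraction tends to $(1-1/g)^{g-1}$ if $k\in V_2$, and to $(g-1)g^{-1}(1-1/g)^{g-2}$ if $k\in V_1$. Both limits equal $\rho_g$. Choose $1,\mu_1,\ldots,\mu_m$ linearly independent over the rationals and make exactly the balanced sets active. This proves the first assertion.

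Now let $g\ge5$. Choose disjoint sets $H_1,H_3\subset V_2$ of size $3$ and $H_2,H_4\subset V_1$ of size $q-2$. Prescribe the sums in the first row below, from which the second row follows.

| | $H_1$ | $H_2$ | $H_3$ | $H_4$ |
|---|---|---|---|---|
| $\mu_H$ | $1$ | $-q$ | $3q-1$ | $2$ |
| $\mu_H^*$ | $1-3q$ | $-2$ | $-1$ | $q$ |

These constraints determine one mean in each $H_i$. Choose all the other means so that, together with $1$, they are linearly independent over the rationals.

A linear relation among the $\mu_k$ with coefficients in $\{0,\pm1\}$ must have a constant coefficient on each $H_i$ and zero coefficients elsewhere. It is therefore a relation of the same kind among $1,2,q,3q-1$. Each of these numbers exceeds the sum of its predecessors, so the relation is trivial. The same argument applies to the $\mu_k^*$, and both models satisfy (S$_h$) for all $h$. Moreover,

$$\begin{aligned}
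\mu_k^*&=\mu_{H_1\cup\{k\}},&\mu_k&=\mu^*_{H_3\cup\{k\}}&&(k\in V_1),\\
\mu_k^*&=\mu_{H_2\cup\{k\}},&\mu_k&=\mu^*_{H_4\cup\{k\}}&&(k\in V_2).
\end{aligned}$$

Thus each primary cluster of either model is a link of the other. Give positive mass to these $2m$ components and to the balanced ones. The added components do not change the limit of $\rho(\psi)$, which completes the proof. □

## 5. DISCUSSION

Distinctness of the components does not by itself separate primary clusters from links. For saturated pairwise models, it suffices to exclude (3.1) as well. The reflected examples are confined to small orders. The shifted examples exist at arbitrarily large orders, and Theorem 3 shows that under (S$_{g+2}$) their link density is asymptotically the largest possible.

Several points remain open. For $g\ge3$, we have not shown that reflections are the only saturated exceptions below $m_g$. We have not evaluated $m_g$, $\epsilon_g$, or $m(g,\epsilon)$, so Theorems 2 and 3 do not certify a particular small fit. We also do not know whether Theorem 3(a) holds under (S$_g$) alone, or whether requiring positive primary proportions lowers the threshold when $g\le4$.

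## APPENDIX A: PROOFS FOR SATURATED MODELS

Finitely many real vectors generate a group isomorphic to $\mathbf Z^r$. Such a group has a homomorphism into the even integers that is injective on any prescribed finite subset. Applying this to all the sums involved, we may assume in the proofs of Propositions 3.1 and 3.3 that $A$ and $B$ consist of even integers. A reduction of this kind was used by Gordon, Fraenkel, and Straus (1962).

*Proof of Proposition 3.1.* We start from the generating functions of Lambek and Moser (1959). Let $F(x)=\sum_{a\in A}x^a$ and $G(x)=\sum_{b\in B}x^b$. Equality of the pair sums means that $F(x)^2-F(x^2)=G(x)^2-G(x^2)$. With $S=F+G$ and $D=F-G\ne0$, this reads

$$S(x)D(x)=D(x^2). \tag{A.1}$$

If $D$ vanishes to order $k$ at $1$, then $2N=S(1)=2^k$. In particular, $N\ge4$.

By (A.1), the finite set of nonzero roots of $D$ is closed under squaring, so it lies on the unit circle. Since $D$ is real, these roots and their multiplicities are invariant under $z\mapsto1/z$. Translate $A$ and $B$ together so that the highest and lowest exponents of $D$ sum to zero. Then $D(1/x)$ is a constant multiple of $D(x)$, and letting $x\to1$ shows that the constant is $(-1)^k$. Equation (A.1) now gives $S(1/x)=S(x)$.

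If $k$ were even, then $A=-A$, and two different pairs would have sum zero. Hence $k$ is odd, $N$ is a power of four, and $B=-A$. It follows that $A^{(2)}=-A^{(2)}$, and so $\sigma(A)=0$.

Let $R$ be the set of $(x_1,x_2,x_3,x_4)\in A^4$ with sum zero. By symmetry, $\sum_Rx_1x_2=-\frac13\sum_Rx_1^2$. Therefore

$$2\sum_R(x_1+x_2)^2=\sum_R(x_1-x_2)^2. \tag{A.2}$$

Each pair $(x_1,x_2)$ with $x_1\ne x_2$ has exactly two completions in $R$ with $x_3\ne x_4$, and at most one with $x_3=x_4$. Put $V=\sum_{a\in A}a^2>0$. Since $\sigma(A)=0$,

$$\sum_{x_1\ne x_2}(x_1+x_2)^2=2(N-2)V,\qquad\sum_{x_1\ne x_2}(x_1-x_2)^2=2NV.$$

The left side of (A.2) is thus at least $8(N-2)V$, and the right side is at most $6NV$. Hence $N\le8$, which forces $N=4$. Undoing the translation gives $B=\frac12\sigma(A)-A$. □

For the next lemma, order matrices and vectors lexicographically by their entries. These total orders are compatible with addition and with multiplication by positive numbers. Order the pairs $(P,\eta)$ first by $P$ and then by $\eta$. Let $Q_0$ be the smallest precision among the components. By (2.1), the components with precision $Q_0$ are exactly those pooled from primary clusters with precision $Q_0$.

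*Lemma A.1.* Let $\psi$ be saturated and satisfy (S$_g$). A rival that has the same primary clusters with precision $Q_0$ is a relabeling of $\psi$.

*Proof.* Suppose otherwise, and call a primary cluster *private* if it is primary in only one of the two models. By (F2), the set $\mathcal T$ of components involving a private cluster is the same in both models, since it is the complement of the set pooled from the common primary clusters.

Let $\theta=(P,\eta)$ be the smallest private cluster, so that $P>Q_0$. By (F2) the two models play symmetric roles, and we may assume that $\theta$ belongs to $\psi$. Write the smallest member of $\mathcal T$ as $\theta_J^*$. Let $J^-$ consist of the members of $J$ with precision below $P$, all of which are common. Let $J^+$ be the rest, which includes a private cluster. We construct in $\psi$ a smaller member of $\mathcal T$.

- If $J^-$ is empty, pool $\theta$ with a primary cluster of precision $Q_0$. The resulting precision is below $P\le P_J^*$.
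- If $J^-$ is nonempty and $|J^+|\ge2$, pool $J^-$ with $\theta$, obtaining a precision $\bar P<P$. Now $P_J^*$ is at least a proper convex combination of $\bar P$ and $P$, so $P_J^*>\bar P$.
- If $|J^+|=1$, its member is private and larger than $\theta$. Replacing it by $\theta$ gives a smaller component.

Each case contradicts the choice of $\theta_J^*$. □

*Proof of Proposition 3.2.* Exactly one component has precision $Q_0$, and it must be primary in both models. Apply Lemma A.1. □

*Proof of Theorem 1.* Let $\psi^*$ be a rival that is not a relabeling. Let $A_0$ and $B_0$ be the sets of $\eta$-values of the primary clusters with precision $Q_0$ in the two models. Counting components gives $|A_0|=|B_0|$, and Lemma A.1 gives $A_0\ne B_0$. The common size is therefore at least two, and by (S$_2$) neither set contains $0$.

The $\eta$-values of the components with precision $Q_0$ form the set

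$$(A_0\cup\{0\})^{(2)}=(B_0\cup\{0\})^{(2)}.$$

By Proposition 3.1, $|A_0|=3$ and $B_0\cup\{0\}=c-(A_0\cup\{0\})$, where $c=\sigma(A_0)/2$. Hence $c\in A_0\cup\{0\}$. If $c\in A_0$, then $c$ is the sum of the other two members of $A_0$, contrary to (S$_2$). Thus $\sigma(A_0)=0$ and $B_0=-A_0$.

It remains to exclude further precisions. Suppose that $Q_1$ is the second smallest primary precision in $\psi$. The second smallest component precision is then $(Q_0+Q_1)/2$, so $Q_1$ plays the same role in $\psi^*$. Let $A_1$ and $B_1$ be the primary $\eta$-values at precision $Q_1$. The components with precision $(Q_0+Q_1)/2$ give a set

$$W=A_0+A_1=B_0+B_1.$$

By (S$_2$), $W$ is partitioned into translates of $A_0$, and also into translates of $B_0$.

Let $u,v>0$ be the successive gaps in $A_0$, so that those in $B_0$ are $v,u$. If $u=v$, the middle element of $A_0$ would be $0$. By symmetry we may assume $u<v$. Put $s=\min W$. The first partition shows that $s+u\in W$, and the second contains the part $\{s,s+v,s+u+v\}$. Since $s+u<s+v$, the point $s+u$ must be the smallest point of its part in the second partition. That part contains $s+u+v$, so two parts overlap, a contradiction.

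All precisions therefore equal $Q_0$. This gives (3.1) and, after relabeling, $\mu_k^*=-\mu_k$. Conversely, (3.1) gives $-\mu_k=\mu_i+\mu_j$, so the stated rival exists. Its proportions are forced by (S$_2$). □

*Proof of Corollary 3.1.* This is the argument of Wald (1949). On each $\Psi_{m'}$, the log-density is continuous in the parameter and is bounded in absolute value by a multiple of $1+\|\mathbf x\|^2$. The average log-likelihood therefore converges uniformly, almost surely. The Kullback–Leibler divergence from $f_\psi$ is continuous. On $\Psi_m$ it vanishes only at relabelings of $\psi$, which gives consistency. For $m'<m$ it has a positive minimum on $\Psi_{m'}$, so the loss in log-likelihood is of order $n$ and dominates the BIC penalty. The last assertion holds because the two parameters give the same distribution. □

## APPENDIX B: COUNTING LEMMAS AND THE PROOF OF THEOREM 3(a)

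Implied constants depend only on $g$ and on the fixed numbers of summands involved.

*Lemma B.1.* Let $A$ have at most $m$ elements and distinct sums up to order $h$. Uniformly in the vector $t$, the number of pairs of $s$-subsets $I,I'\subseteq A$ with $\sigma(I)-\sigma(I')=t$ and $|I\setminus I'|=i$ is

$$O\big(m^{\max(s-i,\ s+i-h)}\big).$$

In particular, if $h\ge2$, each $t\ne0$ has $O(1)$ representations as a difference of two elements of $A$.

*Proof.* Consider an equation $\pm x_1\pm\cdots\pm x_\ell=t$ with fixed signs, in distinct elements of $A$. First let $1\le\ell\le h$. Two solutions with no element in common would, after rearrangement, give two disjoint $\ell$-subsets with equal sums. Hence every solution contains an element of any one given solution. Fixing that element and its position, and using induction on $\ell$, shows that there are $O(1)$ solutions. For $\ell>h$, fixing $\ell-h$ unknowns gives $O(m^{\ell-h})$ solutions. Apply this with $\ell=2i$, and choose $I\cap I'$ in at most $m^{s-i}$ ways. □

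Given $\psi$ and a rival $\psi^*$, we now put

$$A=\{(P_k/g,\eta_k):k\le m\},\qquad B=\{(P_k^*/g,\eta_k^*):k\le m^*\}.$$

Under (S$_h$), the set $A$ has $m$ elements and distinct sums up to order $h$, and we identify index sets of $\psi$ with subsets of $A$. For $|I|=g$ we have $\theta_I=\sigma(I)$. The rival has $O(m^{g-1})$ different components that use fewer than $g$ different elements of $B$. Thus, under (S$_g$), (F1) gives

$$\sigma(I)\in B^{(g)}\quad\text{for all but }O(m^{g-1})\text{ active }g\text{-sets }I. \tag{B.1}$$

*Lemma B.2.* Consider a sequence of parameters satisfying (S$_g$), each with a rival, such that $m\to\infty$ and $\rho(\psi)$ is bounded away from zero. If $|A\setminus B|=o(m)$, then the rival is eventually a relabeling.

*Proof.* Let $C=A\cap B$ and $r=m-|C|$, and suppose that $r\ge1$. Assign one index of the rival to each element of $C$. Call its other indices *extra*; there are at most $r$ of them. The number of active sets $\{a\}\cup I_0$ with $a\in A\setminus C$, $I_0\subseteq C$, and $|I_0|=g-1$ is at least

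$$r\left\{\rho(\psi)\binom{m-1}{g-1}-rm^{g-2}\right\}\ge c\,rm^{g-1}$$

for some $c>0$ and all large $m$. Each gives a different component $\theta_J^*$ of the rival. By (S$_g$), the set $J$ must contain an extra index.

There are $O(r^2m^{g-2})$ such sets $J$ that have size less than $g$ or contain at least two extra indices. In the remaining case, $J$ consists of one extra index, with value $b\in B$, and a $(g-1)$-set $J_0\subseteq C$. Then $\sigma(J_0)-\sigma(I_0)=a-b\ne0$. Lemma B.1, with $s=g-1$, $h=g$, and $1\le i\le g-1$, allows $O(m^{g-2})$ solutions for each of the at most $r^2$ pairs $(a,b)$.

Hence $rm^{g-1}=O(r^2m^{g-2})$, contradicting $r=o(m)$. So $r=0$ eventually, and (F3) applies. □

*Lemma B.3.* At most one point of a binomial distribution with $g-1$ trials has probability greater than $\rho_g$.

*Proof.* Let the success probability be $\alpha$ and the point probabilities be $\pi_j$. If two of them exceed $\rho_g$, then by unimodality so do two adjacent ones, $\pi_{j-1}$ and $\pi_j$, with $1\le j\le g-1$. Put $c_j=j^j/j!$. Maximizing over $\alpha$ gives

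$$\rho_g<\alpha\pi_{j-1}+(1-\alpha)\pi_j=\binom gj\alpha^j(1-\alpha)^{g-j}\le\frac{g!}{g^g}\,c_jc_{g-j}.$$

The ratio $c_{j+1}/c_j=(1+1/j)^j$ is increasing, so $c_jc_{g-j}\le c_1c_{g-1}$. The right side is therefore at most $\rho_g$, a contradiction. □

*Proof of Theorem 3(a).* Suppose that there is a sequence of counterexamples with $m\to\infty$. By Lemma B.2, it is enough to show that $|A\setminus B|=o(m)$. Discard the exceptional sets in (B.1). For each remaining active $g$-set $I$, choose a $g$-set $J(I)\subseteq B$ with the same sum. The map $J$ is injective.

*Step 1: Popular shifts.* Put $A_t=\{a\in A:a+t\in B\}$, and call $t$ *popular* if $|A_t|\ge m^{3/4}$. By Lemma B.1, the subsets $A_t+t$ of $B$ have pairwise intersections of size $O(1)$. Any $L$ popular shifts therefore satisfy

$$Lm^{3/4}\le\sum_t|A_t|\le m+O(L^2).$$

This is impossible for $L=\lceil2m^{1/4}\rceil$ and large $m$. So there are $O(m^{1/4})$ popular shifts, and

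$$\sum_{t\text{ popular}}|A_t|\le m+O(m^{1/2}). \tag{B.2}$$

*Step 2: Most equal sums match term by term.* Let $X$ be the set of pairs $(I,b)$ with $b\in J(I)$ such that $b-a$ is unpopular for every $a\in I$. Group these pairs by the set $J(I)\setminus\{b\}$. By the Cauchy–Schwarz inequality, at least $|X|^2/m^{g-1}$ ordered couples $(I,b),(I',b')$ lie in a common group. Each couple satisfies

$$\sigma(I)-\sigma(I')=b-b'.$$

Put $i=|I\setminus I'|$. There are $|X|=O(m^g)$ couples with $i=0$. For $2\le i\le g$, Lemma B.1 with $s=g$ and $h=g+2$ gives $O(m^{g-2})$ couples for each $(b,b')$, and so $O(m^g)$ in all. If $i=1$, then $I'$ arises from $I$ by replacing some $a$ with some $a'\in A_{b-a}$. As $b-a$ is unpopular, each $(I,b)$ allows at most $gm^{3/4}$ choices. Consequently,

$$|X|^2\le m^{g-1}\{gm^{3/4}|X|+O(m^g)\},$$

and $|X|=O(m^{g-1/4})$.

Thus, for all but $o(m^g)$ active $g$-sets $I$, each $b\in J(I)$ has a partner $a\in I$ with $b-a$ popular. By Step 1, only $O(m^{3/2})$ pairs of elements of $B$ can have a common partner, and only $O(m^{g-1/2})$ sets $J(I)$ contain such a pair. Apart from $o(m^g)$ exceptions, the partners are therefore distinct. This means that

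$$J(I)=\{a+t_a:a\in I\},\qquad t_a\text{ popular},\qquad\sum_{a\in I}t_a=0. \tag{B.3}$$

*Step 3: The shifts vanish.* Every $a$ lies in at least $\rho_g\binom{m-1}{g-1}$ active $g$-sets. By (B.3), all but $o(m)$ elements belong to $A_t$ for some popular $t$. By (B.2), all but $o(m)$ belong to exactly one such set. Denote that shift by $T(a)$, and put $T(a)=0$ for the other elements. Then $\sum_{a\in I}T(a)=0$ for all but $o(m^g)$ active $g$-sets.

Let $Z$ be the sum of $T$ over $g-1$ independent uniform elements of $A$. Sampling with replacement changes probabilities by $O(1/m)$. Hence there is a set $A'$ of $m-o(m)$ elements such that

$$\Pr\{Z=-T(a)\}\ge\rho_g+\epsilon/2\qquad(a\in A'). \tag{B.4}$$

Since $\rho_g>1/3$, the function $T$ takes at most two values on $A'$. If it took two, then $Z$ would be within $o(1)$ in total variation of an injective affine image of a binomial variable with $g-1$ trials, and (B.4) would contradict Lemma B.3. So $T$ has a single value $t$ on $A'$, and $Z=(g-1)t$ with probability $1-o(1)$. By (B.4), $(g-1)t=-t$. Thus $t=0$ and $|A\setminus B|=o(m)$. □

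## APPENDIX C: PROOFS OF PROPOSITION 3.3 AND THEOREM 2

*Proof of Proposition 3.3.* As in Appendix A, take $A,B\subset\mathbf Z$. The hypothesis implies that $|B|=m-o(m)$ and $|A^{(g)}\triangle B^{(g)}|=o(m^g)$.

*Step 1: Moment bounds.* This step adapts the classical bound for sets with few additive relations (Rudin 1960). Write $e_t(u)=\exp(2\pi itu)$ on $[0,1]$, and put

$$F=\sum_{a\in A}e_a,\qquad G=\sum_{b\in B}e_b,\qquad E=\sum_{s\in A^{(g)}}e_s.$$

By Newton's identities, $F^g-g!E$ is a fixed linear combination of products $F(\lambda_1u)\cdots F(\lambda_\ell u)$, with $\ell\le g-1$ and positive integers $\lambda_j$. Let $M=\|F\|_{2g}\ge1$. Nonzero integer dilations preserve these norms, so Hölder's inequality bounds the $L_2$ norm of each product by $M^{g-1}$. Since $\|E\|_2^2=\binom mg$, we obtain $M^g=O(m^{g/2}+M^{g-1})$. Hence

$$M=O(m^{1/2}),\qquad\|F^g-g!E\|_2=O(m^{(g-1)/2}). \tag{C.1}$$

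The same bounds hold for $B$. For $\ell\le2g$ and nonzero integers $c_j$, Hölder's inequality also gives

$$\#\Big\{x\in A^\ell:\sum_jc_jx_j=t\Big\}\le\int_0^1\prod_j|F(c_ju)|\,du=O(m^{\ell/2}). \tag{C.2}$$

*Step 2: $B$ is nearly a translate or a reflection of $A$.* By (C.1) and Parseval's identity, $\|F^g-G^g\|_2^2=o(m^g)$. For $x,y\ge0$ we have $|x^2-y^2|^g\le|x^g-y^g|^2$. It follows that

$$\big\||F|^2-|G|^2\big\|_2\le\big\||F|^2-|G|^2\big\|_g=o(m).$$

The Fourier coefficients of $|F|^2$ and $|G|^2$ count representations as differences. Hence $b-b'\in A-A$ for all but $o(m^2)$ pairs in $B$.

For each nonzero $t\in A-A$, fix a representation $t=x(t)-y(t)$ in $A$. Consider triples $(b_0,b,b')$ of distinct elements of $B$ for which $t_1=b-b_0$, $t_2=b'-b_0$, and $t_3=b-b'$ all lie in $A-A$. Writing $x_j=x(t_j)$ and $y_j=y(t_j)$, we have

$$x_1+y_2+y_3=y_1+x_2+x_3. \tag{C.3}$$

Call such a triple *good* if neither side repeats an element. By (C.2) with $\ell=5$, only $O(m^{5/2})$ solutions of (C.3) have such a repetition. By Lemma B.1 applied to $B$, each solution comes from $O(1)$ triples. So all but $o(m^3)$ triples in $B$ are good.

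For a good triple, the two sides of (C.3) involve the same three elements, because $g\ge3$. Thus $x_1\in\{x_2,x_3\}$ and $y_2\in\{y_1,x_3\}$. As $x_1\ne y_2$, we conclude that

$$x_1=x_2\quad\text{or}\quad y_1=y_2. \tag{C.4}$$

Fix $b_0$ so that all but $o(m^2)$ triples starting with $b_0$ are good. Then fix $b_1$ so that $(b_0,b_1,b)$ is good for all but $o(m)$ elements $b$. By (C.4), these elements split into a set $U$, on which $x(b-b_0)=x(b_1-b_0)$, and a set $V$, on which $y(b-b_0)=y(b_1-b_0)$. The two sets are disjoint because $b\ne b_1$. For $b\in U$ and $b'\in V$, the triple $(b_0,b,b')$ violates (C.4). Hence $|U||V|=o(m^2)$, and one of the two sets has $m-o(m)$ elements.

It follows that $B\supseteq\kappa A'+t$ for some sign $\kappa$, some integer $t$, and some $A'\subseteq A$ of size $m-o(m)$. Consequently,

$$\big|A^{(g)}\triangle(\kappa A^{(g)}+gt)\big|=o(m^g). \tag{C.5}$$

We treat the two signs along separate subsequences.

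*Step 3: A translation must be zero.* If $\kappa=1$, then (C.1) and (C.5) give $\|(1-e_{gt})F^g\|_2^2=o(m^g)$. Since $|1-e_{gt}|\le2$,

$$|A\triangle(A+gt)|=\|(1-e_{gt})F\|_2^2\le\|(1-e_{gt})F\|_{2g}^2=o(m).$$

By Lemma B.1, this forces $t=0$ for large $m$. Then $|A\setminus B|=o(m)$, as required.

*Step 4: A reflection is impossible.* Let $\kappa=-1$, and call a $2g$-subset of $A$ with sum $gt$ a *block*. By distinctness of sums, each $g$-set lies in at most one block. By (C.5), all but $o(m^g)$ of the $g$-sets $I$ have a companion $g$-set $I'$ with $\sigma(I)+\sigma(I')=gt$. By (C.2) with $\ell=2g-1$, only $O(m^{g-1/2})$ such pairs intersect. So all but $o(m^g)$ of the $g$-sets lie in a block.

By averaging, there is a $(g-2)$-set $K$ such that $K\cup\{x,y\}$ lies in a block for all but $o(m^2)$ pairs in $A\setminus K$. Remove $K$ from the blocks containing it, and call the resulting $(g+2)$-sets *lines*. All lines have the same sum. Two points lie on at most one line, and at most $\delta m^2$ pairs lie on none, where $0<\delta\to0$.

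Delete the points that belong to more than $\sqrt\delta\,m$ of these uncovered pairs, together with all lines through them. At most $2\sqrt\delta\,m$ points are deleted, and a surviving point loses at most one line for each. So each surviving point $x$ is joined by surviving lines to all but $\Delta$ of the others, where $\Delta=o(m)$. It therefore lies on $d_x\ge(1-o(1))m/(g+1)$ surviving lines, uniformly in $x$.

We finish with a Gram matrix argument of the kind used for Fisher's inequality and for design matrices (Barak et al. 2011). Subtract a constant from the surviving points to obtain distinct numbers $z_x$ that sum to zero on each line. Then

$$\begin{aligned}
0&=\sum_{\text{lines }\ell}\Big(\sum_{x\in\ell}z_x\Big)^2\\
&=\sum_x(d_x-1)z_x^2+\Big(\sum_xz_x\Big)^2-\sum_{\substack{x\ne y\\ \text{not joined}}}z_xz_y\ \ge\ \sum_x(d_x-1-\Delta)z_x^2,
\end{aligned}$$

where the sum over $x\ne y$ runs over ordered pairs. For large $m$, every $z_x$ must vanish, which is impossible. □

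*Proof of Theorem 2.* If the first assertion failed, there would be a sequence of parameters and rivals, both satisfying (S$_g$) and not relabelings of each other, with $m\to\infty$ and $\rho(\psi)\to1$. At least $\rho(\psi)\binom mg$ of the $g$-sets are active. By (B.1) and Proposition 3.3, $|A\setminus B|=o(m)$. Lemma B.2 then gives a contradiction. The second assertion follows from the first and (F2). □
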